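# Offline Learning in Strategic MDPs: Minimax Rates with Distilled Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a strategic MDP, a principal learns from $K$ logged trajectories that are confounded by the private types of myopic agents. Yu, Yang and Fan (2022) bound the suboptimality of a pessimistic instrumental-variable algorithm through the larger of two complexities, that of the model class and that of the test class. We show that the smaller one is the leading quantity. Our algorithm, PLAID, distills the test class into a small dictionary of instruments before it looks at any outcome. Suppose the two classes have sup-norm entropy exponents $p$ and $q$, and the ill-posedness coefficient is bounded. Then PLAID attains the rate $K^{-1/\max\{2+\min(p,q),\,p,\,q\}}$. For $p,q<2$ this replaces $K^{-1/(2+\max(p,q))}$ by $K^{-1/(2+\min(p,q))}$. We also obtain the rate under every polynomial modulus of ill-posedness, and we reduce the horizon factor from $H^2$ to at most $H^{3/2}$, and to $H$ in fixed dimension. A lower bound shows that every exponent of $K$ is optimal for the given entropies. In low and in high state dimension, it also matches the joint dependence on horizon, dimension, coverage and ill-posedness.

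## 1 Introduction

A principal who announces a rule rarely sees why agents respond as they do. Their private types affect both what they report and what happens next, so regression on logged data is biased. Yu, Yang and Fan (2022) formalized the sequential version of this problem as the *strategic MDP*. They observed that the principal's state and action form a valid instrument, and they combined minimax instrumental regression with pessimism in an algorithm called PLAN. Up to logarithms, and with common coefficients across stages, their main theorem reads

$$
\mathrm{SubOpt}(\hat\pi)\lesssim C_{\pi^*}\,\tau\,H^2\sqrt d\;\delta_K. \tag{1.1}
$$

Here $C_{\pi^*}$ measures coverage, $\tau$ measures ill-posedness, and $d$ is the state dimension. The quantity $\delta_K$ is the larger of two critical radii. One belongs to the test class $\mathcal F$, and the other to a class of products built from the model class $\mathcal G$. If these classes have entropy exponents $p,q<2$, the standard entropy calculation gives $\delta_K\lesssim K^{-1/(2+\max(p,q))}$.

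The test class must contain the conditional expectations of model errors under an unknown population of agents. It therefore has to be large when little is known about them, and (1.1) pays for its full size. We show that most of this cost can be avoided, and we determine how much cannot.

### Main Contributions

First, we give an algorithm whose statistical error is governed by the local entropy of the *projected* model class (Theorem 5.4). This entropy is at most twice the smaller of the entropies of $\mathcal G$ and $\mathcal F$. The algorithm does not need to know it, nor the coverage or the ill-posedness.

Second, we show that the horizon factor is $H\sqrt{T_*}$. Here $T_*\le H$, and $T_*$ is also bounded by a function of the dimension and the noise level alone. No mixing assumption is added. For $p,q<2$ and fixed $\tau$, the two improvements turn (1.1) into

$$
\mathrm{SubOpt}(\hat\pi)\lesssim C_{\pi^*}\,\tau\,H\sqrt{T_*d}\;K^{-1/(2+\min(p,q))}.
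$$

Third, we determine the minimax exponent of $K$ for all $p,q>0$ and all moduli of ill-posedness $\tau t^\gamma$ (Corollary 5.5 and Theorem 5.6). The rate has three terms, and we prove that each is necessary.

### 1.1 Related Work

**Confounded policy learning.** The model, the instrument and the pessimistic planning step are those of Yu et al. (2022), who build on Jin et al. (2021) and Uehara and Sun (2021). Related minimax confidence sets are used for contextual bandits by Chen et al. (2023), for online strategic interaction by Hu et al. (2025), and for multiple source domains by Liao et al. (2026). These papers treat other models, and we know of no published improvement of (1.1).

**Instrumental regression.** The critical-radius analysis behind (1.1) is due to Dikkala et al. (2020). Chen and Reiss (2011) give minimax rates in Hilbert scales. Meunier et al. (2024) show that kernel two-stage regression is optimal given enough first-stage samples. For parametric structural functions it is classical that a nonparametric first stage need not slow the rate (Newey, 1990); see Shao et al. (2024) for policy learning.

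The closest method to ours is that of Wang, Zhou and Zhu (2022). They learn instruments for a kernel model by regressing sampled hypotheses on the instrument. Their bound for the point estimator contains the first-stage regression error as an additive term. We regress *differences of nearby* hypotheses, so that the first-stage noise shrinks along with the signal.

**Techniques.** Our test is a split-sample Anderson–Rubin test (Dufour and Jasiak, 2001), and its use across scales follows the local-entropy method of Le Cam (1973) and Birgé (1983). Lemma D.1 adapts the inner-product bounds of van de Geer (2014). The horizon argument uses the total-variance and Hellinger techniques of Azar et al. (2013) and Wang, Zhou, Lui and Sun (2024). That mixing shortens the effective horizon is known in tabular problems (Wang, Blanchet and Glynn, 2023). The lower bound uses the $\chi^2$ mixture method (Ingster and Suslina, 2003).

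### 1.2 Notation

We write $[N]=\{1,\dots,N\}$, $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. The standard normal distribution function is $\Phi$. The symbol $P$ denotes expectation under the data distribution, and $\|\cdot\|$ is the corresponding $L^2$ norm. For a class $\mathcal C$, the set of pairwise differences is $\mathcal C-\mathcal C$. We write $a\lesssim b$ if $a$ is at most a constant times $b$.

### 1.3 Roadmap

§2 defines the complexity measures and §3 recalls the model. §4 presents the algorithm, §5 states the upper and lower bounds, and §6 gives an application. All proofs are in the appendices.

## 2 Preliminaries

Let $\mathrm{Ent}(\mathcal C,u)$ be the logarithm of the smallest number of subsets of sup-norm diameter at most $u$ that cover $\mathcal C$. Fix $\kappa=10^{-3}$. For $t\ge0$ and $r>0$, define the *averaged root entropy*

$$
\Gamma_{\mathcal C}(t,r)=\frac1r\int_0^r\sqrt{1+\mathrm{Ent}(\mathcal C,u\vee\kappa t)}\,\mathrm du .
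$$

It is nonincreasing in $r$, and $\Gamma_{\mathcal C}(t,r/c)\le c\,\Gamma_{\mathcal C}(t,r)$ for $c\ge1$.

The *net* $\mathcal C_t\subset\mathcal C$ contains one element from each set of a smallest cover of diameter $\kappa t$. Every element of $\mathcal C$ is within $\kappa t$ of $\mathcal C_t$ in sup norm, and

$$
\mathrm{Ent}(\mathcal C_t,u)\le\mathrm{Ent}(\mathcal C,u\vee\kappa t)\quad\text{for all }u>0. \tag{2.1}
$$

## 3 Problem Setting

### 3.1 Model Formulation

At stage $h\in[H]$, the principal sees a state $s_h\in\mathbb R^d$ and chooses an action $a_h$. An agent arrives with a private type $i_h$ that is independent of the past and of $z_h=(s_h,a_h)$. The agent's best response produces an observation $o_h\sim F_h(\cdot\mid z_h,i_h)$. With $x_h=(s_h,a_h,o_h)$, the reward and the next state are

$$
r_h=R_h^*(x_h)+f_{1h}(i_h)+\epsilon_h,\qquad s_{h+1}=G_h^*(x_h)+f_{2h}(i_h)+\eta_h .
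$$

The noises $\epsilon_h$ and $\eta_h\sim N(0,\sigma^2I)$ are centered and drawn independently of everything before them.

We treat the reward as coordinate $0$. Thus $(y_{h,0},g^*_{h,0})=(r_h,R_h^*)$, and $(y_{h,j},g^*_{h,j})=(s_{h+1,j},G^*_{h,j})$ for $j\in[d]$.

### 3.2 Offline Data Collection

The data are $K=2n$ independent trajectories, without types. They come from an unknown population and an unknown, possibly history-dependent, behavior policy. Each error $e_{h,j}=y_{h,j}-g^*_{h,j}(x_h)$ is independent of $z_h$. We assume that it is centered and $\nu$-sub-Gaussian, meaning $\mathbb E\exp(\lambda e_{h,j})\le\exp(\lambda^2\nu^2/2)$ for all $\lambda$.

We write $\mathbb T_hg(z)=\mathbb E[g(x_h)\mid z_h=z]$ for the conditional expectation in the data. It is a contraction both in $L^2$ and in sup norm.

### 3.3 Evaluation

As in Yu et al. (2022), policies are evaluated on a known target population. Its type distribution, its maps $F_h,f_{1h},f_{2h}$ and the initial distribution are given, and they may differ from those in the data.

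A model $M=(g_{h,j})$ therefore defines an MDP. Let $J(M,\pi)$ be the value of a Markov policy $\pi$ in it. If $\pi^*$ is optimal for the true model $M^*$, then

$$
\mathrm{SubOpt}(\pi)=J(M^*,\pi^*)-J(M^*,\pi).
$$

We write $\mathbb E^*$ for expectation under $\pi^*$, $M^*$ and the target population.

## 4 The PLAID Algorithm

The name stands for *pessimistic learning with algorithmic instruments, distilled*. The inputs are model classes $\mathcal G_{h,j}$, a test class $\mathcal F$, the noise level $\nu$ and a confidence level $\delta$.

### 4.1 Why the Test Class Need Not Be Paid For in Full

A wrong candidate $g$ is exposed by the single instrument $\mathbb T_h(g-g^*)$. Since this function is unknown, PLAN tries all of $\mathcal F$ against the outcomes, and its threshold must absorb the noise of all these tests.

The instrument $\mathbb T_h(g-g')$ can instead be learned without outcomes, by regressing $(g-g')(x)$ on $z$. The noise in this regression has $L^2$ norm at most $\|g-g'\|$. It is therefore small exactly when the two candidates are close. Moreover, a constant relative accuracy is enough. After near-duplicates are removed, only as many instruments remain as the projected class requires.

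### 4.2 Construction of Confidence Sets

Fix $(h,j)$ and drop these indices. Split the trajectories into two halves. Let $P_1,P_2$ be their empirical means and $\|\cdot\|_{(1)},\|\cdot\|_{(2)}$ their empirical $L^2$ norms. Put

$$
\iota=\log\big(100K^3H(d+1)/\delta\big).
$$

For each pair $t\le w$ in the grid $\{2,1,\tfrac12,\dots,2^{-\lceil\log_2K\rceil}\}$, build a dictionary from the first half as follows.

1. **Regress.** For each $\Delta\in\mathcal G_t-\mathcal G_t$ with $\|\Delta\|_{(1)}\le2w$, let $\hat f_\Delta$ minimize $\|\Delta(x)-f(z)\|_{(1)}$ over $f\in\mathcal F_t-\mathcal F_t$.
2. **Localize.** Retain the fits with $\|\hat f_\Delta\|_{(1)}\le2t$.
3. **Thin.** Let $\mathcal D_{t,w}$ be a maximal set of retained fits whose pairwise distances in $\|\cdot\|_{(1)}$ exceed $t/8$.

The confidence set $\hat{\mathcal G}$ consists of all $g\in\mathcal G$ such that

$$
P_2\big[(g(x)-y)f(z)\big]\le\nu\|f\|_{(2)}\sqrt{\frac{2(\log|\mathcal D_{t,w}|+\iota)}n}\quad\text{for all }(t,w)\text{ and all }f\in\mathcal D_{t,w}. \tag{4.1}
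$$

### 4.3 Pessimistic Planning

With $\mathcal M=\prod_{h,j}\hat{\mathcal G}_{h,j}$, the algorithm returns

$$
\hat\pi\in\arg\max_\pi\ \inf_{M\in\mathcal M}J(M,\pi). \tag{4.2}
$$

We assume that the maximum is attained. An approximate maximizer adds its optimization error to the bounds.

## 5 Theoretical Results

### 5.1 Upper Bound on the Suboptimality

We use the three assumptions of Yu et al. (2022), with their uniform bound on the model classes rescaled to one. Each is imposed for all $(h,j)$ and all $g\in\mathcal G_{h,j}$.

**Assumption 5.1 (Partial coverage).** $\mathbb E^*[(g-g^*_{h,j})^2(x_h)]\le C_{\pi^*}^2\|g-g^*_{h,j}\|^2$.

**Assumption 5.2 (Ill-posedness).** There is a nondecreasing function $\omega_{h,j}$ on $[0,2]$, with $\omega_{h,j}(t)\ge t$, such that

$$
\|g-g^*_{h,j}\|\le\omega_{h,j}\big(\|\mathbb T_h(g-g^*_{h,j})\|\big).
$$

The main theorem of Yu et al. takes $\omega(t)=\tau t$. Their kernel example allows a general modulus.

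**Assumption 5.3 (Function classes).** We have $g^*_{h,j}\in\mathcal G_{h,j}$ and $\mathbb T_h(g-g^*_{h,j})\in\mathcal F$. Functions in $\mathcal G_{h,j}$ are bounded by $1$, and functions in $\mathcal F$ by $2$.

We do not need $\mathcal F$ to be symmetric or star-shaped. We do measure complexity by sup-norm entropy, which we take to be finite at every positive scale.

Let $\mathsf M_{h,j}(t)$ be the logarithm of the largest size of a $(t/10)$-separated subset, in $\|\cdot\|$, of

$$
\big\{\mathbb T_h\Delta:\ \Delta\in\mathcal G_{h,j}-\mathcal G_{h,j},\ \|\mathbb T_h\Delta\|\le3t\big\}.
$$

This set lies in $\mathcal F-\mathcal F$, and also in the image of $\mathcal G_{h,j}-\mathcal G_{h,j}$ under a contraction. Since $2\kappa<1/10$,

$$
\mathsf M_{h,j}(t)\le2\min\big\{\mathrm{Ent}(\mathcal G_{h,j},\kappa t),\ \mathrm{Ent}(\mathcal F,\kappa t)\big\}. \tag{5.1}
$$

Let $c_0$ be a sufficiently large absolute constant. Define $\varepsilon_{h,j}$ as the smallest $\varepsilon\in[1/K,2]$ such that, for all $t\in(\varepsilon,2]$,

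$$
\sqrt K\,t\ge c_0\Big[\nu\sqrt{\mathsf M_{h,j}(t)}+\Gamma_{\mathcal F}\Big(t,\frac t{\omega_{h,j}(t)}\Big)+\Gamma_{\mathcal G_{h,j}}(t,1)+(1+\nu)\sqrt\iota\Big]. \tag{5.2}
$$

**Theorem 5.4.** *Let $T_*=\min\{H,\ 1/(2\Phi(-\sqrt d/\sigma))\}$. Under Assumptions 5.1–5.3, with probability at least $1-\delta$,*

$$
\mathrm{SubOpt}(\hat\pi)\le C_{\pi^*}\Bigg[\sum_{h=1}^H\omega_{h,0}(\varepsilon_{h,0})+\frac9\sigma\bigg(HT_*\sum_{h=1}^H\sum_{j=1}^d\omega_{h,j}(\varepsilon_{h,j})^2\bigg)^{1/2}\Bigg].
$$

The usual entropy bound on a critical radius averages the root entropy over $[0,t]$, where it is large. In (5.2) the averages run over $[0,1]$ and $[0,t/\omega(t)]$. When $\omega(t)=\tau t$, neither interval shrinks with $t$. If the entropy integrals converge, both terms then contribute only $O(K^{-1/2})$ to $\varepsilon_{h,j}$, and the rate is set by the minimum in (5.1).

*Remark.* Sup-norm entropy can overstate a critical radius, but the two guarantees can be combined. Yu et al. show that, under their assumptions and with high probability, their confidence sets contain the truth and have projected radius $\tilde O(\delta_K)$. Intersecting their sets with ours replaces $\varepsilon_{h,j}$ in Theorem 5.4 by the smaller of the two radii. The resulting bound is never of larger order than theirs. Our proof applies Assumptions 5.1 and 5.2 only to members of the final confidence sets.

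### 5.2 Example: Classes of Polynomial Entropy

Suppose that, for all $(h,j)$, all $u\in(0,1]$ and all $t\in(0,2]$,

$$
\mathrm{Ent}(\mathcal G_{h,j},u)\le Au^{-p},\qquad\mathrm{Ent}(\mathcal F,u)\le Au^{-q},\qquad\omega_{h,j}(t)=\tau t^\gamma, \tag{5.3}
$$

where $p,q>0$, $\gamma\in(0,1]$ and $\tau\ge2$. Let $\bar p>0$ be any exponent with $\mathsf M_{h,j}(t)\lesssim t^{-\bar p}$. By (5.1), the choice $\bar p=p\wedge q$ is always allowed. Put $\bar q=q\wedge2$ and

$$
\varepsilon_K=K^{-\frac1{2+\bar p}}+\Big(\frac{\tau^{\bar q}}K\Big)^{\frac1{2+q-\gamma\bar q}}+K^{-\frac1p}. \tag{5.4}
$$

**Corollary 5.5.** *Suppose that Assumptions 5.1–5.3 and (5.3) hold, and that $K^{\bar p/(2+\bar p)}\gtrsim\log(Hd/\delta)$. With probability at least $1-\delta$,*

$$
\mathrm{SubOpt}(\hat\pi)\lesssim\min\big\{H,\ C_{\pi^*}\,\tau\,\varepsilon_K^\gamma\,H\sqrt{T_*d}\big\}.
$$

*If $q=2$, replace $\tau$ by $\tau\log(eK)$ inside (5.4). The implied constant does not depend on $K,H,d,C_{\pi^*},\tau$ or $\delta$. With $\delta=1/K$, the bound also holds in expectation.*

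For $\gamma=1$, fixed $\tau$ and $\bar p=p\wedge q$, this is the rate $K^{-1/\max\{2+p\wedge q,\,p,\,q\}}$.

### 5.3 Example: Kernel Classes

The gain persists when $\mathcal G$ and $\mathcal F$ are equally complex, provided that $\mathbb T_h$ smooths. Take both classes to be balls of Sobolev kernels on cubes, with eigenvalues of order $i^{-\alpha}$, $\alpha>1$, under designs with densities bounded above and below. Then $p=q=2/\alpha$ (Birman and Solomjak, 1967).

Suppose that $\|\mathbb T_h\Delta\|^2\asymp\sum_ii^{-a}\langle\Delta,\phi_i\rangle^2$ in the eigenbasis $(\phi_i)$ of the model kernel, where $0<a\le\alpha$. Hölder's inequality gives $\gamma=\alpha/(\alpha+a)$. The projected class is, up to constants, an ellipsoid with semi-axes $i^{-(\alpha+a)/2}$. Hence we may take $\bar p=2/(\alpha+a)$, which is at least $(1-\gamma)q$.

Corollary 5.5 then gives the rate

$$
K^{-\frac{\alpha}{2(\alpha+a+1)}}\qquad\text{in place of}\qquad K^{-\frac{\alpha^2}{2(\alpha+a)(\alpha+1)}}
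$$

from the kernel corollary of Yu et al. For $\alpha=a=2$ these are $K^{-1/5}$ and $K^{-1/6}$. The new exponent is the one that Chen and Reiss (2011) obtain for estimation with a known operator.

### 5.4 Lower Bound

**Theorem 5.6.** *Fix $p,q>0$ and let $\bar p=p\wedge q$. There are constants $A,c>0$, depending only on $p$ and $q$, with the following property. Let $\gamma\in(0,1]$, $H\ge2$, $d\ge1$, $C\ge1$, $\tau\ge3$ and $K^{\bar p/(2+\bar p)}\ge\log(Hd)$.*

*Then there is a finite family of strategic MDPs with $\sigma=1$, $\nu=2$, common function classes and a common target population. Each member satisfies Assumptions 5.1–5.3 and (5.3) with $C_{\pi^*}=C$, and $\mathcal F$ is symmetric and star-shaped. Every learner has, on some member,*

$$
\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge c\min\Big\{H,\ C\,\tau\,\varepsilon_K^\gamma\,H\sqrt{d\,\min\{H,e^{d/64}\}}\Big\}.
$$

The exponent of $K$ in Corollary 5.5 is therefore optimal for every $(p,q,\gamma)$. For $q\ne2$, the two bounds agree up to a constant, jointly in $K,H,d,C$ and $\tau$, whenever $d$ is bounded or $d\ge64\log H$. For intermediate $d$ we have $T_*\lesssim\min\{H,e^d\}$, so they differ only through the constant in this exponent.

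## 6 Application: Noncompliant Agents

Suppose that the reward and the transition depend on the agent's scalar choice $o_h\in[0,1]$ through functions in a $C^2$ ball. Let the state and the recommendation be summarized by a known feature $z\in[0,1]^3$ with density bounded above and below.

Half of the agents comply and choose $o_h=m(z)$, where $m$ is an unknown function in a $C^2$ ball. The others choose independently of $z$, with the same marginal distribution. Then

$$
\mathbb T_h\Delta=\tfrac12\Delta\circ m+\tfrac12P\Delta,\qquad\text{so}\qquad\|\Delta\|\le2\|\mathbb T_h\Delta\|.
$$

A $C^2$ ball on $[0,1]^3$ is a valid test class. Thus $p=1/2$, $q=3/2$ and $\omega(t)=2t$.

The critical radius of this test class is of order $K^{-2/7}$. For fixed $d$ and $\sigma$, (1.1) gives $C_{\pi^*}H^2K^{-2/7}$, while Corollary 5.5 gives $C_{\pi^*}HK^{-2/5}$. The latter exponent is that of unconfounded one-dimensional regression.

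## 7 Conclusion

Learning the instruments before testing replaces the larger of two complexities by the smaller one. What remains are two nuisance terms, and both are unavoidable.

Our lower bound is a worst case over classes with given entropies, so particular classes may admit faster rates. For finite-dimensional linear classes, the exponent in (1.1) was already $1/2$, and our gain is in the horizon. We leave open the logarithm at $q=2$ and the exact horizon factor in intermediate dimension. Like PLAN, our algorithm is not computationally efficient in general.

## A Proof of Theorem 5.4

The theorem follows from one statistical lemma and one planning lemma.

**Lemma A.1.** *With probability at least $1-\delta$, for all $(h,j)$, we have $g^*_{h,j}\in\hat{\mathcal G}_{h,j}$, and $\|\mathbb T_h(g-g^*_{h,j})\|\le\varepsilon_{h,j}$ for every $g\in\hat{\mathcal G}_{h,j}$.*

**Lemma A.2.** *For every model $M=(R_h,G_h)_h$ whose coordinates are bounded by $1$,*

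$$
J(M^*,\pi^*)-J(M,\pi^*)\le\sum_h\mathbb E^*|R_h-R_h^*|+\frac9\sigma\Big(HT_*\sum_h\mathbb E^*|G_h-G^*_h|_2^2\Big)^{1/2}.
$$

*Proof of Theorem 5.4.* On the event of Lemma A.1 we have $M^*\in\mathcal M$. By (4.2),

$$
J(M^*,\hat\pi)\ge\inf_{M\in\mathcal M}J(M,\hat\pi)\ge\inf_{M\in\mathcal M}J(M,\pi^*).
$$

By Assumptions 5.1 and 5.2, every $g\in\hat{\mathcal G}_{h,j}$ satisfies $\mathbb E^*(g-g^*_{h,j})^2\le C_{\pi^*}^2\omega_{h,j}(\varepsilon_{h,j})^2$. Substituting this into Lemma A.2 proves the theorem. ∎

### A.1 Proof of Lemma A.1

Fix $(h,j)$ and drop these indices. Call a grid pair $t\le w$ *resolved* if

$$
\sqrt n\,t\ge c_1\Big[\nu\sqrt{\mathsf M(t)}+\Gamma_{\mathcal F}(t,t/w)+\Gamma_{\mathcal G}(t,1)+(1+\nu)\sqrt\iota\Big]. \tag{A.1}
$$

Here $c_1$ is a large absolute constant, and we set $c_0=3c_1$. Whether a pair is resolved does not depend on the data.

**Step 1: outcome noise.** Condition on the first half of the data and on the instruments in the second half. The dictionaries are then fixed, and the errors in the second half are independent and $\nu$-sub-Gaussian. There are at most $4K^2$ grid pairs. Hence, outside an event of probability $8K^2e^{-\iota}$,

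$$
|P_2[ef]|\le\nu\|f\|_{(2)}\sqrt{2(\log|\mathcal D_{t,w}|+\iota)/n}\quad\text{for all }(t,w)\text{ and }f\in\mathcal D_{t,w}. \tag{A.2}
$$

In particular, $g^*\in\hat{\mathcal G}$.

**Step 2: norms and inner products.** Fix a resolved pair and define

$$
\mathcal A=\mathcal G_t-\mathcal G_t,\quad\mathcal A^\circ=\{\Delta-\mathbb T\Delta:\Delta\in\mathcal A\},\quad\mathcal E=\mathcal F_t-\mathcal F_t,\quad\mathcal B=\mathcal E-\mathcal E\supset\mathcal E .
$$

These classes are finite and bounded by $8$. Both $\mathrm{Ent}(\mathcal A,2u)$ and $\mathrm{Ent}(\mathcal A^\circ,4u)$ are at most $2\,\mathrm{Ent}(\mathcal G_t,u)$. Also $\mathrm{Ent}(\mathcal B,4u)\le4\,\mathrm{Ent}(\mathcal F_t,u)$. By (2.1),

$$
\Gamma_{\mathcal A}(0,1)\vee\Gamma_{\mathcal A^\circ}(0,1)\le8\Gamma_{\mathcal G}(t,1),\qquad\Gamma_{\mathcal B}(0,1)\le\Gamma_{\mathcal B}\big(0,\tfrac t{3w}\big)\le24\,\Gamma_{\mathcal F}(t,t/w).
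$$

For each half and each $r\in\{t,2t,4t,\dots,8\}$, apply Lemma D.1 four times:

- to $(\mathcal A,\mathcal A)$ and $(\mathcal B,\mathcal B)$, with radii $(r,r)$;
- to $(\mathcal A,\mathcal B)$ and $(\mathcal A^\circ,\mathcal B)$, with radii $(3w,r)$.

By (A.1), the hypotheses of that lemma hold, and each deviation is at most $\kappa^2rt/2$ if $c_1$ is large enough. For a given function $\varphi$, use the smallest $r\ge t\vee\|\varphi\|$. We obtain, for $\ell=1,2$,

$$
\big|\|\varphi\|_{(\ell)}-\|\varphi\|\big|\le\kappa\,(t\vee\|\varphi\|)\qquad(\varphi\in\mathcal A\cup\mathcal B), \tag{A.3}
$$

$$
|(P_\ell-P)(a\varphi)|\le\kappa^2t\,(t\vee\|\varphi\|)\qquad(a\in\mathcal A\cup\mathcal A^\circ,\ \|a\|\le3w,\ \varphi\in\mathcal B). \tag{A.4}
$$

There are at most $3K$ values of $r$. Over all resolved pairs, Steps 1 and 2 therefore fail with probability at most

$$
(8K^2+96K^3)e^{-\iota}\le\frac{\delta}{H(d+1)}.
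$$

The rest of the proof is deterministic.

**Step 3: the regressions are accurate.** Let $\Delta\in\mathcal A$ satisfy $\|\Delta\|_{(1)}\le2w$. By (A.3) we have $\|\Delta\|\le3w$, and hence $\|\Delta-\mathbb T\Delta\|\le3w$. By Assumption 5.3, $\mathbb T\Delta\in\mathcal F-\mathcal F$. So some $f_\Delta\in\mathcal E$ is uniformly within $2\kappa t$ of $\mathbb T\Delta$.

Put $\varphi=\hat f_\Delta-f_\Delta\in\mathcal B$ and $\rho=t\vee\|\varphi\|$. Since $\varphi$ is a function of $z$, we have $P[(\Delta-\mathbb T\Delta)\varphi]=0$. Optimality of $\hat f_\Delta$ and (A.4) give

$$
\|\varphi\|_{(1)}^2\le2P_1[(\Delta-f_\Delta)\varphi]\le2\kappa^2t\rho+4\kappa t\|\varphi\|_{(1)}.
$$

Thus $\|\varphi\|_{(1)}\le6\kappa\rho$, and (A.3) gives $\|\varphi\|\le7\kappa\rho$. This forces $\rho=t$, so

$$
\|\hat f_\Delta-\mathbb T\Delta\|\le9\kappa t. \tag{A.5}
$$

**Step 4: the dictionary is small.** If $\hat f_\Delta$ is retained, then (A.3) and (A.5) give $\|\mathbb T\Delta\|\le3t$. If $\hat f_\Delta$ and $\hat f_{\Delta'}$ are distinct elements of $\mathcal D_{t,w}$, the same inequalities give

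$$
\|\mathbb T\Delta-\mathbb T\Delta'\|\ge t/8-19\kappa t>t/10 .
$$

Therefore $\log|\mathcal D_{t,w}|\le\mathsf M(t)$ for every resolved pair.

**Step 5: distant candidates are rejected.** Suppose that $g\in\hat{\mathcal G}$ and that $\Delta_g=g-g^*$ satisfies $\|\mathbb T\Delta_g\|>\varepsilon$. Choose the grid point $t$ with $t/2<\|\mathbb T\Delta_g\|\le t$, and the smallest grid point $w\ge t\vee\|\Delta_g\|$. Assumption 5.2 gives $w\le2\omega(t)$, so

$$
\Gamma_{\mathcal F}(t,t/w)\le2\,\Gamma_{\mathcal F}(t,t/\omega(t)).
$$

By (5.2), the pair $(t,w)$ is resolved.

Take $\Delta\in\mathcal A$ uniformly within $2\kappa t$ of $\Delta_g$. By (A.3), $\|\Delta\|_{(1)}\le2w$. By (A.5), $\|\hat f_\Delta-\mathbb T\Delta_g\|\le11\kappa t$, so (A.3) shows that $\hat f_\Delta$ is retained. By maximality, some $f\in\mathcal D_{t,w}$ satisfies $\|f-\hat f_\Delta\|_{(1)}\le t/8$. Using (A.3) again,

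$$
\|f-\mathbb T\Delta_g\|\le t/8+12\kappa t\le t/7,\qquad\|f\|\vee\|f\|_{(2)}\le2t .
$$

It follows that

$$
P[\Delta_gf]=P[(\mathbb T\Delta_g)f]\ge\|\mathbb T\Delta_g\|\big(\|\mathbb T\Delta_g\|-t/7\big)\ge5t^2/28 .
$$

Pass from $\Delta_g$ to $\Delta$, apply (A.4), and pass back. This gives

$$
P_2[\Delta_gf]\ge5t^2/28-9\kappa t^2\ge t^2/6 .
$$

On the other hand, (4.1), (A.2), Step 4 and (A.1) give

$$
P_2[\Delta_gf]=P_2[(g-y)f]+P_2[ef]\le4\nu t\sqrt{2(\mathsf M(t)+\iota)/n}\le6t^2/c_1 .
$$

This is a contradiction for $c_1>36$. A union bound over $(h,j)$ completes the proof. ∎

### A.2 Proof of Lemma A.2

The term $f_{1h}(i_h)$ adds the same constant to every value, so we omit it. Let $M'$ have the rewards of $M$ and the true transitions. Then

$$
J(M^*,\pi^*)-J(M',\pi^*)\le\sum_h\mathbb E^*|R_h-R_h^*|.
$$

Let $Q_h$ and $Q_h^*$ be the target transition kernels of $M$ and $M^*$. Let $V_h$ be the value function of $\pi^*$ in $M$. Telescoping gives

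$$
J(M',\pi^*)-J(M,\pi^*)\le\min\{2H,D\},\qquad D=\sum_h\mathbb E^*\big|(Q_h-Q_h^*)V_{h+1}(z_h)\big|.
$$

**Step 1: oscillation.** To compare $Q_h(\cdot\mid z)$ with $Q_h(\cdot\mid z')$, use the same type in both. Given the type and the two observations, the next states are Gaussian, with means at distance at most $2\sqrt d$. The total variation distance is therefore at most $1-\theta$, where $\theta=2\Phi(-\sqrt d/\sigma)$.

Writing $\mathrm{osc}=\sup-\inf$, we get $\mathrm{osc}(V_h)\le2+(1-\theta)\,\mathrm{osc}(V_{h+1})$. Hence $\mathrm{osc}(V_h)\le S:=2T_*$.

**Step 2: total variance.** Define

$$
U_h=V_h-\inf V_h,\qquad m_h(s)=\mathbb E_{a\sim\pi_h^*(\cdot\mid s)}Q^*_hU_{h+1}(s,a).
$$

Both functions take values in $[0,S]$. The Bellman equation gives

$$
U_h-m_h\le2+\mathbb E_{a\sim\pi_h^*}|(Q_h-Q_h^*)V_{h+1}|.
$$

By Jensen's inequality and $U_{H+1}=0$,

$$
W:=\sum_h\mathbb E^*\,\mathrm{Var}_{Q_h^*(\cdot\mid z_h)}(V_{h+1})\le\sum_h\mathbb E^*\big[U_h(s_h)^2-m_h(s_h)^2\big]\le4SH+2SD .
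$$

**Step 3: Hellinger distance.** Write $\mathsf h^2(Q,Q^*)=\int(\sqrt{\mathrm dQ}-\sqrt{\mathrm dQ^*})^2$. We have the identity

$$
\mathrm dQ-\mathrm dQ^*=2\sqrt{\mathrm dQ^*}\big(\sqrt{\mathrm dQ}-\sqrt{\mathrm dQ^*}\big)+\big(\sqrt{\mathrm dQ}-\sqrt{\mathrm dQ^*}\big)^2.
$$

Integrating $V-Q^*V$ against it yields

$$
|(Q-Q^*)V|\le2\sqrt{\mathrm{Var}_{Q^*}V}\;\mathsf h+\mathrm{osc}(V)\,\mathsf h^2 .
$$

Let $E=\sum_h\mathbb E^*\mathsf h^2\big(Q_h(\cdot\mid z_h),Q_h^*(\cdot\mid z_h)\big)$. By Cauchy–Schwarz and Step 2,

$$
D\le2\sqrt{WE}+SE\le4\sqrt{SHE}+D/2+5SE .
$$

Thus $D\le8\sqrt{SHE}+10SE$. Since $\min\{2H,10SE\}\le\sqrt{20SHE}$, we obtain

$$
\min\{2H,D\}\le(8+\sqrt{20})\sqrt{SHE}.
$$

Finally, $\mathsf h^2$ is jointly convex, and $\mathsf h^2(N(\mu,\sigma^2I),N(\mu',\sigma^2I))\le|\mu-\mu'|_2^2/(4\sigma^2)$. Hence $E\le\sum_h\mathbb E^*|G_h-G_h^*|_2^2/(4\sigma^2)$. The lemma follows because $(8+\sqrt{20})/\sqrt2<9$. ∎

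## B Proof of Corollary 5.5

Let $t\in[1/K,2]$ and $w=\tau t^\gamma\ge t$. Direct integration gives

$$
\Gamma_{\mathcal G}(t,1)\lesssim1+t^{1-p/2},\qquad\Gamma_{\mathcal F}(t,t/w)\lesssim1+w^{\bar q/2}t^{-q/2}.
$$

The first bound has an extra factor $\log(eK)$ if $p=2$, and the second has one if $q=2$.

By the condition on $K$, both $\iota$ and $\log^2(eK)$ are at most a constant times $K^{\bar p/(2+\bar p)}$. So (5.2) holds once $Kt^2$ exceeds a large constant times each of

$$
K^{\bar p/(2+\bar p)},\qquad t^{-\bar p},\qquad\tau^{\bar q}t^{\gamma\bar q-q},\qquad t^{2-p},
$$

with the stated change at $q=2$. This is the case when $t$ exceeds a large constant times $\varepsilon_K$. Hence $\varepsilon_{h,j}\lesssim\varepsilon_K$.

Now apply Theorem 5.4 and the trivial bound $\mathrm{SubOpt}\le2H$. For $\delta=1/K$, the failure event adds at most $2H/K$ to the expectation, which is of lower order. ∎

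## C Proof of Theorem 5.6

We construct a scalar block that hides a sign from the learner. We then place independent blocks in an MDP that rewards knowledge of these signs.

If $d\ge500$ and $H\ge3$, let $d'=\lfloor d/2\rfloor$, and let $T$ be the largest odd integer not exceeding $\min\{H/3,e^{d/64}\}$. Otherwise let $d'=d$ and $T=1$. In both cases $T\gtrsim\min\{H,e^{d/64}\}$.

Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be the three summands in (5.4). Let $t$ be the largest number not exceeding $\max_i\varepsilon_i$ for which

$$
w:=\tau t^\gamma/3\quad\text{and}\quad\alpha:=Cw\quad\text{satisfy}\quad\alpha\le\frac1{4\sqrt{dT}} .
$$

Then $t\le w\le\alpha\le1/4$. It suffices to prove a lower bound of order $H\sqrt{dT}\,\alpha$.

We specify each observation directly as a function of the action and the type. Any such function is the best response of an agent with quadratic loss.

### C.1 A Block That Hides a Sign

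Let $u$ be uniform on $\{\pm1\}^{m+2}$, where $m$ is chosen below. For $k\subset\{2,\dots,m+2\}$, put $\chi_k(u)=u_1\prod_{i\in k}u_i$. These functions are centered and orthonormal. Give $k$ the label $\ell_k=1$ if $2\in k$, and $\ell_k=-1$ otherwise. Each label belongs to $2^m$ indices.

The agent reports two numbers $v,o\in[-1,1]$. The candidate functions are

$$
g_k=\ell_k\alpha v+g_k^\circ .
$$

Suppose that $k$ is the true index. The agent's type contains a fair sign $\zeta$, and the agent reports $v=\ell_k\zeta/C$. The confounding term contains $-w\zeta$, which cancels $\ell_k\alpha v$ in the outcome $y$. Thus $v$ is independent of all other observed variables, and its law does not depend on $k$.

The rest of the block depends on which summand of (5.4) is relevant. In each case, one observation of the block will have density

$$
1+\chi_k(u)\,\psi_{\ell_k}\quad\text{with respect to a fixed law }\mathbb Q,\qquad\mathbb E_{\mathbb Q}\psi_\pm^2\le I. \tag{C.1}
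$$

Under $\mathbb Q$, the vector $u$ is uniform and independent of the other observed variables, and $\psi_\pm$ depends only on those other variables. All random variables introduced below are independent.

**Case 1: $t\le\varepsilon_1$.** The behavior action is $u$, the agent reports $o=1$, and $g_k^\circ=t\,o\,\chi_k(u)$. Then $y=t\chi_k(u)+\eta$.

Under $\mathbb Q$, let $y$ be an equal mixture of $N(t,1)$ and $N(-t,1)$. Then (C.1) holds with $\psi_\pm=\tanh(ty)$ and $I=2t^2$. The projected differences are $\mathbb T(g_{k'}-g_k)=t(\chi_{k'}-\chi_k)$.

**Case 2: $\varepsilon_1<t\le\varepsilon_2$.** Put $\beta=1/2$ if $q\le2$, and $\beta=w$ if $q>2$. Let $\lambda=\beta t/w$. The behavior action is $(u,B)$, where $B$ is Bernoulli with mean $w^2/\beta^2$. The type contains a second fair sign $\zeta'$ and a sign $\vartheta$ with mean $t/w$. Set

$$
c=\chi_k(u)\vartheta,\qquad c'=\ell_k\zeta',\qquad o=B(c+c')/2,\qquad g_k^\circ=\ell_k\beta o,
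$$

and add $-\beta\zeta'$ to the confounding term.

If $B=0$, the law of $(o,y)$ does not depend on $k$ or $u$. If $B=1$, then

$$
(o,y)=\Big(\frac{c+c'}2,\ \ell_k\beta\,\frac{c-c'}2+\eta\Big).
$$

Define $\mathbb Q$ by replacing $c$ with an independent fair sign. Exchanging $c$ and $c'$ shows that $\mathbb Q$ does not depend on $\ell_k$.

Given $u$, the true law of $c$ has density $1+(t/w)\chi_k(u)c$ with respect to a fair sign. So (C.1) holds with $\psi_{\ell_k}=B(t/w)\,\mathbb E_{\mathbb Q}[c\mid B,o,y]$ and $I=t^2/\beta^2$.

For opposite labels, $\mathbb T(g_{k'}-g_k)=\pm\lambda B\chi_k(u)$, which has norm $t$. Indices with the same label give the same function.

**Case 3: $\varepsilon_1\vee\varepsilon_2<t\le\varepsilon_3$.** Now $u$ is part of the type. The agent reports it together with $o=\chi_k(u)$. Let $g_k^\circ=2t\,\mathbf 1\{o=-\chi_k(u)\}$, so that $y=\eta$.

Under $\mathbb Q$, let $o$ be an independent fair sign. Then (C.1) holds with $\psi_\pm=o$ and $I=1$. For $k'\ne k$, the projected difference $\mathbb T(g_{k'}-g_k)$ is the constant $t$.

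**Ill-posedness.** In all three cases, $|g_k|\le1$ and the error is $2$-sub-Gaussian. Whenever $g_{k'}\ne g_k$, we have $\|\mathbb T(g_{k'}-g_k)\|\ge t$ and

$$
\|g_{k'}-g_k\|^2=(\ell_{k'}-\ell_k)^2w^2+\|g^\circ_{k'}-g^\circ_k\|^2\le8w^2\le(\tau t^\gamma)^2. \tag{C.2}
$$

So Assumption 5.2 holds.

**The label is hidden.** Let $c_2\le1$ be an absolute constant, fixed in §C.3. Take

$$
m=\big\lceil2KI+2\log_2\big(Hd/(c_2\alpha)\big)\big\rceil .
$$

Let $\bar{\mathbb P}_\ell$ be the law of $K$ observations of the block, averaged over the indices with label $\ell$. By (C.1) and orthonormality,

$$
\chi^2(\bar{\mathbb P}_\ell\,\|\,\mathbb Q^{\otimes K})=2^{-m}\big[(1+\mathbb E_{\mathbb Q}\psi_\ell^2)^K-1\big]\le2^{-m}e^{KI}.
$$

Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, it follows that

$$
\mathrm{TV}(\bar{\mathbb P}_\ell,\mathbb Q^{\otimes K})\le\frac{c_2\alpha}{2Hd}. \tag{C.3}
$$

**Entropy.** Put $N=t^{-\bar p}$, $N=\lambda^{-q}$ and $N=t^{-p}$ in Cases 1, 2 and 3 respectively. We claim that $m+\log d\lesssim N$.

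First, $KI\lesssim N$. This is immediate in Cases 1 and 3. In Case 2, the inequality $t\le\varepsilon_2$ says that $Kt^2\le(3w)^{\bar q}t^{-q}$, which gives the claim for both choices of $\beta$.

Second, $1+\log(Hd/\alpha)\lesssim(t\wedge\varepsilon_1)^{-\bar p}$, by $\alpha\ge t$ and the condition on $K$. In Case 1 the right side equals $N$. In the other cases it equals $K\varepsilon_1^2\le Kt^2\le KI$. This proves the claim.

In Cases 1 and 3, functions with the same label differ by at most $2t$. So the class $\{g_k\}$ has entropy at most $\log2$ at scales $r\ge2t$, and $O(m)=O(r^{-p})$ at smaller scales. In Case 2 the class has two elements.

We will use $d'$ copies of the block at each stage. Let $\mathcal F$ consist of all multiples, with coefficient in $[-1,1]$, of all their possible projected differences. This class is symmetric and star-shaped.

In Cases 1 and 2, $\mathcal F$ is generated by at most $d\,4^{m+1}$ functions. Their sup norms are at most $\lambda'=2t$ and $\lambda'=\lambda$ respectively. So $\mathrm{Ent}(\mathcal F,r)=0$ for $r\ge2\lambda'$. For smaller $r$,

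$$
\mathrm{Ent}(\mathcal F,r)\lesssim m+\log d+\log(1+2\lambda'/r)\lesssim r^{-q}.
$$

In Case 3, $\mathcal F$ is an interval of constants. Thus (5.3) and Assumption 5.3 hold.

### C.2 An MDP That Rewards the Signs

For each $(h,j)\in[H]\times[d']$, take an independent block with its own index and label $\ell_{h,j}$. Its outcome is the state coordinate $s_{h+1,j}$. The initial state is $0$. The action has a further component $a^\circ\in\{\pm1\}^{d'}$, which is constant in the data and is ignored by the agents there.

Target agents have no confounding term. In block $j$ they report $v=a_j^\circ$ and $o=0$, together with a fixed $u$ in Case 3. In the target population, therefore,

$$
s_{h+1,j}=\alpha\,\ell_{h,j}\,a^\circ_{h,j}+\eta_{h,j}.
$$

The squared error of $g_{k'}$ there is $(\ell_{k'}-\ell_k)^2\alpha^2$. By the equality in (C.2), Assumption 5.1 holds with coefficient $C$.

Let $Y_h=\operatorname{sign}\sum_{j\le d'}s_{h+1,j}$. The rewards and the remaining $d-d'$ transition coordinates will be known functions of the state, so their classes are singletons. Let $\mathsf V(\mu)$ be the expected return when the $Y_h$ are i.i.d. with mean $\mu$ and independent of the noise in the remaining coordinates. We arrange that

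$$
\mathsf V(\mu)-\mathsf V(0)\gtrsim H\sqrt T\,\mu\qquad\text{for }0\le\mu\le T^{-1/2}. \tag{C.4}
$$

If $d'=d$, pay $Y_h$ at stage $h+1$. The left side of (C.4) is then $(H-1)\mu$, as required.

Otherwise, use the last $d''=d-d'\ge d/2$ coordinates as a counter. By Lemma E.3, we can encode $\{-T,\dots,T\}$ by vectors in $\{\pm1\}^{d''}$ with pairwise Euclidean distances at least $\sqrt{d''}$. A state is decoded to the nearest codeword. To *write* a value means to use its codeword as the mean of the next counter coordinates.

Divide the horizon into $\lfloor H/(2T+1)\rfloor\ge H/(6T)$ epochs of length $2T+1$. Within an epoch:

- stage $1$ writes $0$;
- each stage $i\in\{2,\dots,T+1\}$ writes the decoded value plus $Y_{i-1}$, clipped to $[-T,T]$;
- each of the last $T$ stages rewrites the decoded value and pays its sign.

All other rewards are zero, and leftover stages write $0$.

Call an epoch *bad* if one of its counter noise vectors would cause some codeword to be decoded incorrectly. This event depends only on the counter noise. By the Gaussian tail bound, its probability is at most

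$$
(2T+1)^3e^{-d''/8}\le27e^{-d/64}\le1/28 .
$$

An epoch that is not bad returns $T\operatorname{sign}(Y_1+\dots+Y_T)$. For $0\le\mu\le T^{-1/2}$,

$$
\frac{\mathrm d}{\mathrm d\mu}\,\mathbb E_\mu\operatorname{sign}\sum_{i=1}^TY_i=T\binom{T-1}{(T-1)/2}2^{-(T-1)}(1-\mu^2)^{(T-1)/2}\ge\frac{\sqrt T}3 .
$$

Given the counter noise of a bad epoch, its return is a function of $Y_1,\dots,Y_T$ bounded by $T$. By Cauchy–Schwarz, its mean changes between $0$ and $\mu$ by at most

$$
T\sqrt{(1+\mu^2)^T-1}\le2T^{3/2}\mu .
$$

Each epoch therefore gains at least $\big(\frac{27}{28}\cdot\frac13-\frac2{28}\big)T^{3/2}\mu=T^{3/2}\mu/4$. This proves (C.4).

### C.3 Completing the Proof

Consider the policy $a^\circ_{h,j}=\ell_{h,j}$. Under it, the $Y_h$ are i.i.d. with mean

$$
2\Phi(\alpha\sqrt{d'})-1\in\big[\alpha\sqrt{d'}/2,\ \alpha\sqrt{d'}\big].
$$

By (C.4), there is an absolute constant $c_3\in(0,1]$ such that every member of the family satisfies

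$$
J(M^*,\pi^*)\ge\mathsf V(0)+c_3H\sqrt{dT}\,\alpha .
$$

Now draw all indices independently and uniformly. Given the labels, the data of different blocks are independent. The remaining data are a known randomized function of the blocks. By (C.3), the conditional law of the dataset is within total variation $c_2\alpha/2$ of a law that does not depend on the labels.

Suppose the dataset were drawn from that fixed law. Then $\hat\pi$ would be independent of the labels. When $\hat\pi$ is executed, the labels of stage $h$ would be fair signs, independent of the history up to and including $a_h$. So the $Y_h$ would be i.i.d. fair signs, independent of the counter noise, and the average value of $\hat\pi$ would be $\mathsf V(0)$.

Since $|J|\le H$, the actual average value of $\hat\pi$ is at most $\mathsf V(0)+c_2H\alpha$. Take $c_2=c_3/2$. The average suboptimality over the family is then at least $c_3H\sqrt{dT}\,\alpha/2$, so some member has at least this suboptimality. ∎

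## D Proof of the Technical Lemma

**Lemma D.1.** *Let $\mathcal U$ and $\mathcal V$ be finite classes bounded by $8$, and let $P_n$ be the empirical mean of $n$ i.i.d. observations. Suppose that the radii $(w,r)$ satisfy $\Gamma_{\mathcal U}(0,1)\le\sqrt n\,w$ and $\Gamma_{\mathcal V}(0,1)\le\sqrt n\,r$. With probability at least $1-e^{-\iota}$,*

$$
Z:=\max_{\substack{a\in\mathcal U,\ \|a\|\le w\\ b\in\mathcal V,\ \|b\|\le r}}|(P_n-P)(ab)|\lesssim\frac r{\sqrt n}\Big[\Gamma_{\mathcal U}(0,1)+\Gamma_{\mathcal V}(0,r/w)+\sqrt\iota\Big]+\frac\iota n .
$$

*The implied constant is absolute.*

*Proof.* Restrict both classes to the indicated balls, which does not increase their entropies. Let $\|\cdot\|_n$ be the empirical norm, and put

$$
\Lambda_{\mathcal U}=1\vee\max_a\frac{\|a\|_n}w,\qquad\Lambda_{\mathcal V}=1\vee\max_b\frac{\|b\|_n}r,\qquad\Lambda=\Lambda_{\mathcal U}\vee\Lambda_{\mathcal V}.
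$$

Then $\|ab\|_n\le8\Lambda r$ and

$$
\|ab-a'b'\|_n\le\Lambda r\|a-a'\|_\infty+\Lambda w\|b-b'\|_\infty .
$$

So the empirical entropy of the products at scale $u$ is at most

$$
\mathrm{Ent}\big(\mathcal U,\tfrac u{2\Lambda r}\big)+\mathrm{Ent}\big(\mathcal V,\tfrac u{2\Lambda w}\big).
$$

Lemma E.1 and the monotonicity of $\Gamma$ give

$$
\mathbb EZ\lesssim\frac{r\,\mathbb E\Lambda}{\sqrt n}\big[\Gamma_{\mathcal U}(0,1)+\Gamma_{\mathcal V}(0,r/w)\big]. \tag{D.1}
$$

Apply (D.1) to the pair $(\mathcal V,\mathcal V)$ with radii $(r,r)$. Since $\Gamma_{\mathcal V}(0,1)\le\sqrt n\,r$, we get $\mathbb E\Lambda_{\mathcal V}^2\lesssim1+\mathbb E\Lambda_{\mathcal V}$. Hence $\mathbb E\Lambda_{\mathcal V}\lesssim1$. The same argument bounds $\mathbb E\Lambda_{\mathcal U}$, so $\mathbb E\Lambda\lesssim1$ in (D.1).

Finally, $|ab|\le64$ and $\|ab\|\le8r$. Lemma E.2 completes the proof. ∎

## E Auxiliary Lemmas

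The following results are standard; see Massart (2007). The implied constants are absolute.

**Lemma E.1 (Symmetrization and Dudley's bound).** *Let $\mathcal C$ be a finite class of bounded functions, with covering numbers $N_n(u)$ in $\|\cdot\|_n$. Let $\hat\rho\ge\max_{f\in\mathcal C}\|f\|_n$. Then*

$$
\mathbb E\max_{f\in\mathcal C}|(P_n-P)f|\lesssim n^{-1/2}\,\mathbb E\int_0^{\hat\rho}\sqrt{1+\log N_n(u)}\,\mathrm du .
$$

**Lemma E.2 (Talagrand's inequality; Bousquet, 2002).** *Let $Z=\max_{f\in\mathcal C}|(P_n-P)f|$ for a finite class with $|f|\le U$ and $\|f\|\le s$. With probability at least $1-e^{-\iota}$,*

$$
Z\lesssim\mathbb EZ+s\sqrt{\iota/n}+U\iota/n .
$$

**Lemma E.3 (Varshamov–Gilbert).** *The cube $\{\pm1\}^D$ contains at least $e^{D/8}$ points with pairwise Hamming distances at least $D/4$.*
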